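\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Regularized nuclear norm minimization has low-rank solutions up to the sharp recovery threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subparagraph{Abstract.}
This paper studies when regularized nuclear norm minimization (RNNM) returns a matrix that is exactly low-rank. For a target rank $k$ and every order $2\le tk\le 2k$, we determine the threshold on the restricted isometry constant (RIC) $\delta_{tk}$ that guarantees this. It coincides with the sharp recovery threshold of Cai and Zhang and of Zhang and Li. Below the threshold, every solution has rank $O(k)$ once the trade-off parameter dominates the noise. Above it, the solution may have nearly full rank even without noise. In particular, $\delta_{2k}<1/\sqrt2$ or $\delta_k<1/3$ suffices, whereas the previous guarantee required $\delta_{2k}\le1/16$. Under the same sharp condition, we prove that singular value soft thresholding with continuation keeps all its iterates at rank $O(k)$ and converges linearly, at a dimension-free rate, down to the noise level.

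\section{Introduction}
Low-rank matrix recovery asks for an estimate of a matrix $X\in\R^{n_1\times n_2}$, exactly or approximately of rank $k$, from
\[
\bm b=\A(X)+\bm n,
\]
where $\A:\R^{n_1\times n_2}\to\R^m$ is a known linear map and $\bm n$ is noise. The standard convex method minimizes the nuclear norm subject to a bound on the residual \cite{RFP}. Its guarantees are usually expressed through the restricted isometry property (RIP).

\begin{definition}[\cite{CP}]
The RIC of order $s$ of $\A$ is the smallest number $\delta_s\ge0$ such that
\[
(1-\delta_s)\|H\|_F^2\le\|\A(H)\|_2^2\le(1+\delta_s)\|H\|_F^2\qquad\text{whenever }\rank H\le s.
\]
\end{definition}

By the work of Cai and Zhang \cite{CZ} and of Zhang and Li \cite{ZL}, the sharp recovery condition for the constrained method is
\begin{equation}\label{sharp}
\delta_{tk}<\delta^*(t):=\begin{cases}t/(4-t),&0<t\le4/3,\\ \sqrt{(t-1)/t},&t\ge4/3,\end{cases}
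\end{equation}
where $tk\ge2$. For large problems one solves instead the RNNM model, also called the matrix LASSO,
\begin{equation}\label{rnnm}
\min_{W\in\R^{n_1\times n_2}}\ \|W\|_*+\frac1{2\lambda}\|\bm b-\A(W)\|_2^2 .
\end{equation}
The error of \eqref{rnnm} is now well understood. Cand\`es and Plan \cite{CP} gave the first RIP guarantee. Wang, Zhang and Wang \cite{WZW} reached \eqref{sharp} for $t\ge4/3$, and R.~Y.~Zhang \cite{RYZ} reached it for all $t$, with the optimal dependence on the noise.

Much less is known about the rank of the solution. The reasons given in \cite{WZW} for preferring \eqref{rnnm} are that it trades error against low rank and that it can be solved at large scale. The two are connected, since solvers such as \cite{MGC,MHT} are cheap only while their iterates have low rank. An error bound gives no information here, because a matrix close to $X$ may have full rank. For vectors, sparsity bounds under the RIP can be found in \cite{FTZ,Fou}. For matrices, the best result we know is due to McRae \cite{McR}: if $\rank X=k$ and $\delta_{2k}+\|\A^*(\bm n)\|/\lambda\le1/16$, then the solution has rank at most $1.1k$. This leaves open the range $1/16<\delta_{2k}<1/\sqrt2$. Moreover, McRae and Zhang \cite{MZ} observed that for $1/2<\delta_{2k}<1/\sqrt2$ the factored form of \eqref{rnnm} may have spurious local minima. They asked whether scalable low-rank methods are fundamentally weaker than convex programming.

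We settle the rank question for all orders $2\le tk\le2k$. Our contributions are three-fold. First, if $\gamma=\delta^*(t)-\delta_{tk}>0$ and $\lambda$ dominates the noise, then every solution $X^\sharp$ of \eqref{rnnm} obeys
\[
\rank X^\sharp\le(3+2t/\gamma)\,k .
\]
Second, the threshold is exact: with any larger constant, the solution of a noiseless $n\times n$ problem can have rank at least $n-4k$. Third, under the same condition, soft thresholding with continuation recovers $X$ at a linear rate, and every iterate obeys the same rank bound. Thus, at these orders, a method that stores $O(k(n_1+n_2))$ numbers per iterate has the same RIP threshold as convex programming.

The difficulty is that $\rank X^\sharp$ can exceed the order $tk$ of the RIP (Remark \ref{example}). The hypothesis then does not apply to the solution, the error or the subgradient. Our main tool is a new inequality that bounds the trailing singular values of $\A^*\A(H)$ for matrices $H$ of arbitrary rank.

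Section \ref{S2} collects notations and lemmas. Section \ref{S3} proves the singular value estimate. Section \ref{S4} derives the rank guarantee and its sharpness, and Section \ref{S5} treats the algorithm. Section \ref{S6} concludes.

\section{Notations and preliminaries}\label{S2}
\subsection{Notations}
We write a singular value decomposition as $H=\sum_iH^{(i)}$, where $\rank H^{(i)}\le1$ and $\|H^{(i)}\|_F=\sigma_i(H)$ is nonincreasing in $i$ and zero beyond the rank. We put $H_{[j]}=\sum_{i\le j}H^{(i)}$. The quantity $\|H_{[j]}\|_F$ is the maximum of $\langle H,V\rangle$ over $V$ with $\rank V\le j$ and $\|V\|_F=1$, so it is a norm of $H$. The spectral norm is $\|H\|$, and
\[
\|H\|_{(k)}:=\|H_{[k]}\|_F/\sqrt k,\qquad\text{so that}\quad\sigma_k(H)\le\|H\|_{(k)}\le\|H\|.
\]
We use Weyl's inequality $\sigma_{i+j-1}(H+H')\le\sigma_i(H)+\sigma_j(H')$ freely. Every $Z\in\partial\|W\|_*$ has $\|Z\|\le1$ and at least $\rank W$ singular values equal to one. All random matrices below take finitely many values.

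Except in Theorem \ref{necessity}, we assume that
\begin{equation}\label{standing}
s=tk\text{ is an integer},\qquad 2\le s\le2k,\qquad\gamma:=\delta^*(t)-\delta_s>0 .
\end{equation}
We denote
\[
\delta=\delta^*(t),\quad\alpha=1-\delta,\quad\beta=1+\delta,\quad\rho=\gamma/200,\quad\theta=1+4\rho,\quad q=\lceil2s/\gamma\rceil .
\]
Since $\gamma\le\delta\le1/\sqrt2$, we have $\theta\le1.0142$ and $\theta^2(1+s/q)\le1+0.56\gamma$. Hence
\begin{equation}\label{slack}
\theta^2(1+s/q)(1+\delta_s)\le\beta,\qquad(1-1/q)(1-\delta_s)\ge\alpha .
\end{equation}
Splitting a matrix into orthogonal pieces of rank at most $s$ gives
\begin{equation}\label{upper}
\|\A(H)\|_2^2\le2\lceil d/s\rceil\,\|H\|_F^2\qquad\text{whenever }\rank H\le d .
\end{equation}
For a random matrix $\widetilde P$ of rank at most $s$ we define the nonnegative numbers
\[
Q_-=\E\|\A(\widetilde P)\|_2^2-\alpha\,\E\|\widetilde P\|_F^2,\qquad Q_+=\beta\,\E\|\widetilde P\|_F^2-\E\|\A(\widetilde P)\|_2^2 .
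\]

\subsection{Four key lemmas}
Cai and Zhang \cite[Lemma 1.1]{CZ} proved the following. A vector $\bm v$ with $\|\bm v\|_\infty\le c$ and $\|\bm v\|_1\le dc$ is a convex combination of $d$-sparse vectors, each supported in $\operatorname{supp}\bm v$, with $\ell_1$-norm $\|\bm v\|_1$ and $\ell_\infty$-norm at most $c$. Applied to singular values, this gives our first lemma.

\begin{lemma}\label{polytope}
For any matrix $Y$ and integer $d\ge1$ there is a random linear combination $\widetilde Y$ of at most $d$ of the $Y^{(i)}$ such that $\E\widetilde Y=Y$ and $\|\widetilde Y\|_F^2\le\|Y\|_*\max\{\|Y\|,\|Y\|_*/d\}$.
\end{lemma}

The second lemma is a form of the head--tail estimates in \cite{CZ,ZL}.

\begin{lemma}\label{blocks}
Let $\widetilde P,\widetilde Y$ be independent random matrices with means $P,Y$. Suppose that always $\langle\widetilde P,\widetilde Y\rangle=0$ and $\rank\widetilde P+\rank\widetilde Y\le s$. Put $\nu^2=\theta^{-2}\E\|\widetilde Y\|_F^2$. Then
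\[
\langle\A(P),\A(Y)\rangle^2\ \E\|\widetilde P\|_F^2\le Q_-Q_+\nu^2,\qquad\|\A(Y)\|_2^2\le\beta\nu^2 .
\]
\end{lemma}
\begin{proof}
By the RIP and \eqref{slack}, for all real $x,x'$ the number $\E\|\A(x\widetilde P+x'\widetilde Y)\|_2^2$ lies between $\alpha$ and $\beta$ times $x^2\E\|\widetilde P\|_F^2+x'^2\nu^2$. Put $c=\langle\A(P),\A(Y)\rangle$ and $v=\E\|\A(\widetilde Y)\|_2^2$. The two discriminants give $c^2\le Q_-(v-\alpha\nu^2)$ and $c^2\le Q_+(\beta\nu^2-v)$. Multiply these by $Q_+$ and $Q_-$ respectively, add, and use $Q_-+Q_+=2\delta\,\E\|\widetilde P\|_F^2$. This proves the first claim. The second follows from $\|\A(Y)\|_2^2\le v\le\beta\nu^2$.
\end{proof}

The third lemma describes how the RIP constrains an average of many orthonormal rank-one matrices, although that average may have rank far above $s$.

\begin{lemma}\label{average}
Let $E_1,\dots,E_q$ be orthonormal matrices of rank one, and let $\bm a=\theta\sqrt k\,q^{-1}\sum_i\A(E_i)$. Then $t\|\bm a\|_2^2\le2\delta$. Moreover, let $\widetilde P$ be a random matrix with mean $P$ that is orthogonal to every $E_i$, and let $d\ge1$ be a random integer with $\rank\widetilde P+d\le s$. Then, for all $\mu\in\R$,
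\begin{equation}\label{avg}
Q_--2\mu\langle\A(P),\bm a\rangle+\mu^2\Big[\|\bm a\|_2^2+k\,\E(1/d)\,\big(2\delta-t\|\bm a\|_2^2\big)\Big]\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $I_1,I_2,\dots$ be independent uniform indices in $\{1,\dots,q\}$, independent of $(\widetilde P,d)$. Put $U_d=\theta\sqrt k\,d^{-1}\sum_{l\le d}E_{I_l}$ and $v=\frac12\theta^2\,\E\|\A(E_{I_1}-E_{I_2})\|_2^2$. For fixed $d$,
\[
\E\A(U_d)=\bm a,\qquad\E\|\A(U_d)\|_2^2=\|\bm a\|_2^2+\frac{kv}d,\qquad\E\|U_d\|_F^2=\frac{\theta^2k}d\Big(1+\frac{d-1}q\Big).
\]
In view of \eqref{slack}, the RIP for $E_{I_1}-E_{I_2}$ gives $v\ge\alpha$, and the RIP for $U_s$ gives $t\|\bm a\|_2^2+v\le\beta$. Thus $0\le v-\alpha\le2\delta-t\|\bm a\|_2^2$. The RIP also gives
\[
\E\|\A(\widetilde P-\mu U_d)\|_2^2\ge\alpha\big(\E\|\widetilde P\|_F^2+\mu^2k\,\E(1/d)\big).
\]
Expanding this and inserting the bound on $v-\alpha$ yields \eqref{avg}.
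\end{proof}

The last lemma concerns three Euclidean vectors. For $g\ge1/(1+\delta)$ define the nondecreasing function
\[
\chi(g)=\sqrt{1-(1/g-1)_+^2/\delta^2}.
\]

\begin{lemma}\label{three}
Let $1/2\le\delta\le1/\sqrt2$ and $0\le y<1$. Let $\bm p,\bm u,\bm a\in\R^m$, and put $g=\|\bm p\|_2^2$ and $B=\|\bm a\|_2^2$. Suppose that
\begin{gather}
\|\bm p-\mu\bm a\|_2^2+\frac{3\mu^2}{2\delta^2}(2\delta-B)\ge\frac1{1+\delta}\qquad\text{for all }\mu\in\R,\label{h1}\\
|\langle\bm p,\bm u\rangle|\le yg\chi(g),\qquad\|\bm u\|_2\le y\sqrt{1+\delta}/\delta .\label{h2}
\end{gather}
Then $(1-y)\langle\bm p+\bm u,\bm a\rangle\le\|\bm p+\bm u\|_2^2$.
\end{lemma}
\begin{proof}
Taking $\mu=0$ shows that $g\ge1/(1+\delta)>0.585$. Put $\bm w=(\bm p+\bm u)/(1-y)$, $N=\|\bm w\|_2^2$ and $e=1-g$. Let $x$ and $a_1$ be the coordinates of $\bm w$ and $\bm a$ along $\bm p/\sqrt g$. Let $z$ and $a_2$ be the norms of their components orthogonal to $\bm p$.

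With $\omega=y/(1-y)$, hypothesis \eqref{h2} gives $x\ge\sqrt g\,[1+\omega(1-\chi(g))]$ and $z\le\omega\sqrt{1+\delta}/\delta$. Since $2(1-\chi)\ge1-\chi^2$ and $\delta\sqrt{1+\delta}<1/1.08$,
\begin{equation}\label{cone}
x^2\ge g+\frac{\omega e_+^2}{g\delta^2}\ge g+\frac{1.08\,e_+^2z}g .
\end{equation}
Suppose, for a contradiction, that $\langle\bm w,\bm a\rangle>N$. Then $B>N\ge g>0.585$.

We first show that \eqref{h1} also holds with $\delta_0=1/\sqrt2$ in place of $\delta$. The function $F(\xi)=\frac{3\mu^2}{2\xi^2}(2\xi-B)-\frac1{1+\xi}$ has derivative $3\mu^2(B-\xi)/\xi^3+(1+\xi)^{-2}$. On $[1/2,\delta_0]$ this is positive if $B\ge\delta_0$. It is also positive if $\mu^2\le0.3$, because $(\xi-0.585)/\xi^3<0.35$ and $(1+\xi)^{-2}>0.34$ there. In both cases $F(\delta_0)\ge F(\delta)$. In the remaining case, $F(\delta_0)\ge0.9\delta_0-1/(1+\delta_0)>0$. Hence, for all $\mu$,
\[
g-(2-\sqrt2)-2\mu\sqrt g\,a_1+\mu^2(3\sqrt2-2B)\ge0 .
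\]
With $S=1-(2-\sqrt2)/g\ge0$, this gives $2B\le3\sqrt2$ and $a_1^2\le S(3\sqrt2-2a_1^2-2a_2^2)$. Put $c=3/\sqrt2$. By the Cauchy--Schwarz inequality,
\[
N^2\le(x|a_1|+za_2)^2\le3\sqrt2\Big(\frac{Sx^2}{1+2S}+\frac{z^2}2\Big)=c\Big(N-\frac{x^2}{1+2S}\Big).
\]
In terms of $\zeta=c/2-N$, this reads
\begin{equation}\label{cap}
x^2\le\frac{(1+2S)c}4-\frac{1+2S}c\,\zeta^2,\qquad\text{where}\quad\frac{(1+2S)c}4=\frac{3c}4-\frac{c-3/2}g .
\end{equation}
Combining \eqref{cone} and \eqref{cap} and multiplying by $g$, we get
\begin{equation}\label{final}
1.08\,e_+^2z+\frac{g(1+2S)}c\,\zeta^2\le-\frac{c-2}4+\Big(2-\frac{3c}4\Big)e-e^2 .
\end{equation}
The right side must be nonnegative, so $e>0$, and it is then at most $-0.03033+0.40901e-e^2$. This quadratic is negative outside $[0.097,0.312]$. It is also at most $0.38e^2$, because $0.40901^2<4\cdot1.38\cdot0.03033$. Hence $0.097\le e\le0.312$, and so $g(1+2S)/c\ge0.42$.

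Now \eqref{final} gives $z\le0.36$, whence $1.08z\ge3z^2$. By \eqref{cap},
\[
z^2=\frac c2-\zeta-x^2\ge\frac{c-3/2}{1-e}-\frac c4-\zeta\ge0.09+0.68e-\zeta .
\]
The left side of \eqref{final} is therefore at least
\[
3e^2(0.09+0.68e-\zeta)+0.42\zeta^2\ge e^2\,(0.27+2.04e-5.36e^2).
\]
The last bracket is concave and exceeds $0.384$ at $e=0.097$ and at $e=0.312$. This contradicts the upper bound $0.38e^2$.
\end{proof}

\section{$tk$-order RIC based singular value estimate with $0<t\le2$}\label{S3}
We can now present the estimate on which the rest of the paper depends.

\begin{theorem}\label{key}
Assume \eqref{standing}, and put $\Phi(H)=\theta\sqrt k\,\|H_{[k]}\|_F-\|H-H_{[k]}\|_*$. Then every $H\in\R^{n_1\times n_2}$ satisfies
\begin{align}
\Phi(H)&\le2\sqrt k\,\|\A(H)\|_2,\label{key1}\\
\sigma_{q+2k}\big(\A^*\A(H)\big)\,\Phi(H)&\le\|\A(H)\|_2^2 .\label{key2}
\end{align}
\end{theorem}

\begin{remark}
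Inequality \eqref{key1} is a robust null space property. Estimates of this kind appear in \cite{WZW,RYZ}. The new statement is \eqref{key2}. If it fails, then $\A(H)$ lies in a ball whose diameter is a multiple of the vector $\bm a$ of Lemma \ref{average}. On the other hand, Lemma \ref{blocks} confines $\A(H)$ to a half-space or a cone, and we show that this set misses the ball. The averaging over subsets of the leading singular values in Case 1 is an idea of \cite{ZL}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{key}]
We may assume that $\Phi(H)>0$ and $\|H_{[k]}\|_F=1$. Write $\sigma_i=\sigma_i(H)$ and
\[
T=\|H-H_{[k]}\|_*,\qquad y=\frac T{\theta\sqrt k}<1,\qquad\eta=1-y,\qquad\text{so that}\quad\Phi(H)=\theta\sqrt k\,\eta .
\]
For \eqref{key1} it suffices to show
\begin{equation}\label{goal1}
\|\A(H)\|_2\ge0.54\,\eta .
\end{equation}
For \eqref{key2} we may assume that $\sigma:=\sigma_{q+2k}(\A^*\A(H))>0$. Let $\Pi$ project onto the orthogonal complement of the column space of $H_{[2k]}$. Let $E_1,\dots,E_q$ be the normalized leading singular components of $\Pi\A^*\A(H)$. They are orthogonal to $H^{(1)},\dots,H^{(2k)}$, and $\langle\A^*\A(H),E_i\rangle\ge\sigma$ by Weyl's inequality. The vector $\bm a$ of Lemma \ref{average} thus satisfies $\langle\A(H),\bm a\rangle\ge\theta\sqrt k\,\sigma$. So it suffices to show
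\begin{equation}\label{goal2}
\eta\,\langle\A(H),\bm a\rangle\le\|\A(H)\|_2^2 .
\end{equation}

\textbf{Case 1}: $0<t\le4/3$. Here $k\ge2$ and $2\delta/\beta=t/2$. Let $P=H_{[k]}$ and $Y=H-P$, and put
\[
\bm p=\A(P)/\sqrt\beta,\qquad\bm u=\A(Y)/\sqrt\beta,\qquad g=\|\bm p\|_2^2 .
\]
For $1\le r_1\le\min\{k,s\}$ let $\widetilde P=\frac k{r_1}\sum_{i\in I}H^{(i)}$, where $I$ is a uniform subset of $\{1,\dots,k\}$ of size $r_1$. Then $\E\widetilde P=P$ and $\E\|\widetilde P\|_F^2=k/r_1$. For every linear map $\mathcal L$ into a Euclidean space,
\[
\E\|\mathcal L(\widetilde P-P)\|_2^2=\frac{k-r_1}{r_1(k-1)}\sum_{i<l\le k}\|\mathcal L(H^{(i)}-H^{(l)})\|_2^2 .
\]
Applying this to $\A$ and to the identity, and using the RIP for rank two, we get $\E\|\A(\widetilde P-P)\|_2^2\le\beta\,\E\|\widetilde P-P\|_F^2$. The numbers $q_\pm=Q_\pm/\beta$ therefore obey
\begin{equation}\label{qpm}
q_+\ge1-g,\qquad q_-+q_+=\frac s{2r_1}.
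\end{equation}
If $s\le k$, the choice $r_1=s$ shows that $g\ge1/2$. If $s>k$, then $\beta g\ge\alpha\ge1/2$. In both cases $\beta g\ge1/2$.

\emph{A half-space containing $\A(H)$.} Let $r_2=s-r_1\ge1$ and $\varrho=r_1/r_2$, and write $q_+=1/2-x$. Take $\widetilde Y$ from Lemma \ref{polytope} with $d=r_2$. Lemma \ref{blocks} and \eqref{qpm} give
\[
\langle\bm p,\bm u\rangle^2\le\hat y^2\,\psi(x),\qquad\text{where}\quad\hat y^2=\frac{r_2\nu^2}k,\quad\psi(x)=\Big(\frac12-x\Big)\Big(\frac12+\varrho x\Big).
\]
Note that $(1/2+x)^2-\psi(x)=(3-\varrho)x/2+(1+\varrho)x^2$. We choose $r_2$ so that $\psi(x)\le g^2$.
\begin{itemize}
\item If $g\ge1/2$, take $r_2=\lceil s/4\rceil$, so that $r_1\le k$ and $1\le\varrho\le3$. For $x\le0$ we have $\psi(x)\le1/4\le g^2$. For $x\ge0$ we have $\psi(x)\le(1/2+x)^2\le g^2$ by \eqref{qpm}.
\item If $g<1/2$, then $s>k$, and we take $r_1=k$. Then $\varrho\ge3$ and $x=g-1/2<0$, so again $\psi(x)\le g^2$.
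\end{itemize}
Thus $|\langle\bm p,\bm u\rangle|\le\hat yg$. In both choices $r_2\le\lceil k/3\rceil\le k/2$. Since $\sigma_{k+1}\le1/\sqrt k$, Lemma \ref{polytope} gives $\hat y^2\le y\max\{y,1/2\}$. It also gives $\hat y\le y$ when $r_2=1$.

Let $c_0=(2+\sqrt2)/4$. The identity $1-\sqrt{y/2}-c_0\eta=(\sqrt{c_0y}-\sqrt{1-c_0})^2$ shows that $1-\hat y\ge c_0\eta$. Hence the coordinate $w_1$ of $\bm w=(\bm p+\bm u)/\eta$ along $\bm p/\sqrt g$ satisfies
\begin{equation}\label{half}
w_1\ge c_0\sqrt g,\qquad\text{and}\qquad w_1\ge\sqrt g\ \text{ if }r_2=1 .
\end{equation}
This proves \eqref{goal1}, because $c_0\sqrt{\beta g}>0.6$.

\emph{The half-space misses the ball.} Put $\bm a'=\bm a/\sqrt\beta$ and $B=\|\bm a'\|_2^2$, and let $a_1$ be the coordinate of $\bm a'$ along $\bm p/\sqrt g$. Lemma \ref{average} gives $B\le1/2$. Suppose that \eqref{goal2} fails. Then $\|\bm w-\bm a'/2\|_2<\sqrt B/2$, so
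\begin{equation}\label{ball}
w_1<(|a_1|+\sqrt B)/2 .
\end{equation}
If $s\le3$, then $s\le k$, $g\ge1/2$ and $r_2=1$. So \eqref{half} gives $w_1\ge\sqrt B$, which contradicts \eqref{ball}.

If $s\ge4$, we sample again, now with $r_2=\lfloor s/4\rfloor$ and $r_1=s-r_2\le k$, so that $3\le\varrho\le6$. By \eqref{qpm}, $0\le q_-/g\le S:=1-\frac{\varrho-1}{2\varrho g}$. The discriminant of \eqref{avg} with $d=r_2$ gives $a_1^2\le S\big(\frac{1+\varrho}2-\varrho B\big)$. Using the Cauchy--Schwarz inequality and then maximizing over $1/g$, we obtain
\[
\frac{(|a_1|+\sqrt B)^2}{4g}\le\frac{1+\varrho}{8g}\Big(S+\frac1\varrho\Big)\le\frac{(1+\varrho)^3}{16\varrho(\varrho-1)}=\frac1{16}\Big(\varrho+4+\frac8{\varrho-1}-\frac1\varrho\Big).
\]
The right side is convex in $\varrho$, with values $2/3$ at $\varrho=3$ and $343/480$ at $\varrho=6$. Both are below $c_0^2=0.728\ldots$, so \eqref{ball} contradicts \eqref{half}.

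\textbf{Case 2}: $4/3<t\le2$. Put $r=s-k$. Then $\delta^2=r/s$ and $t\alpha\beta=1$.

\emph{Enlarging the head.} Put $T_l=\sum_{i>k+l}\sigma_i$. Let $i\ge0$ be the smallest integer such that either $\sigma_{k+i+1}\le T_i/(r-i)$ or $i=\lceil r/4\rceil$. Then $i<r$. Put $j=k+i$, $P=H_{[j]}$, $Y=H-P$ and
\[
\hat y^2=\frac r{\theta^2k}\,T_i\max\Big\{\sigma_{j+1},\frac{T_i}{r-i}\Big\}.
\]
By the minimality of $i$, the ratios $T_l/(r-l)$ decrease for $0\le l\le i$. So if $\sigma_{j+1}\le T_i/(r-i)$, then $\hat y^2\le(1-i/r)y^2$. Otherwise $i=\lceil r/4\rceil$ and $T_i\sigma_{j+1}\le(T-i\sigma_{j+1})\sigma_{j+1}\le T^2/(4i)$, so $\hat y^2\le\frac r{4i}y^2$. In both cases $\hat y\le y$. Hence
\[
L:=\eta+\hat y\qquad\text{satisfies}\qquad0<L\le1\le\|P\|_F .
\]

We will apply Lemma \ref{three} to the vectors $\sqrt t\A(P)/L$, $\sqrt t\A(Y)/L$ and $\sqrt t\,\bm a$, with $\hat y/L$ in the role of $y$. Since $1-\hat y/L=\eta/L$, its conclusion is exactly \eqref{goal2}.

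\emph{Verification of \eqref{h2}.} Use Lemma \ref{blocks} with $\widetilde P=P$, and with $\widetilde Y$ from Lemma \ref{polytope} for $d=r-i$. Then $\nu^2\le\hat y^2/(t-1)$. Put $\hat g=t\|\A(P)\|_2^2/\|P\|_F^2$. From the identity $(\hat g-t\alpha)(t\beta-\hat g)=(t-1)[\hat g^2-(1-\hat g)^2/\delta^2]$ we get
\begin{equation}\label{tail}
|\langle\A(P),\A(Y)\rangle|\le\frac{\hat y}{\|P\|_F}\,\|\A(P)\|_2^2\,\chi(\hat g),\qquad t\|\A(Y)\|_2^2\le\frac{\beta\hat y^2}{\delta^2}.
\end{equation}
As $L\le\|P\|_F$ and $\chi$ is nondecreasing, \eqref{h2} follows. Also \eqref{tail} gives $\|\A(H)\|_2\ge(1-\hat y)\|\A(P)\|_2\ge\sqrt\alpha\,\eta$, which proves \eqref{goal1}.

\emph{Verification of \eqref{h1}.} Fix a probability $\pi\in[1/2,1]$ and put $\varpi=1/\pi-1$. Let
\[
(\widetilde P,d)=\begin{cases}(P+\varpi H^{(j)},\ r-i)&\text{with probability }\pi,\\ (P-H^{(j)},\ r-i+1)&\text{with probability }1-\pi.\end{cases}
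\]
Then $\E\widetilde P=P$ and $Q_-\le\|\A(P)\|_2^2-\alpha\|P\|_F^2+2\delta\varpi\sigma_j^2$. With $J=r\,\E(1/d)$, inequality \eqref{avg} gives
\[
t\|\A(P)-\mu\bm a\|_2^2+\frac{J\mu^2}{\delta^2}\big(2\delta-t\|\bm a\|_2^2\big)\ge\frac\Lambda{1+\delta},\qquad\Lambda:=\|P\|_F^2-\frac{2\delta}{1-\delta}\,\varpi\sigma_j^2 .
\]
Both terms on the left are nonnegative. Therefore \eqref{h1} holds as soon as
\begin{equation}\label{need}
L^2\le\min\{1,3/(2J)\}\,\Lambda .
\end{equation}
If $i\le r/3$, take $\pi=1$. Then $J\le3/2$ and $\Lambda\ge1$, so \eqref{need} holds.

Since $i\le\lceil r/4\rceil$ and $i<r$, only $(r,i)=(2,1)$ and $(5,2)$ remain. Put $\xi=\sigma_j/\sqrt k$. Using $\|P\|_F^2\ge1+i\sigma_j^2$ and $k=r(\delta^{-2}-1)$, we find
\[
\Lambda\ge1-r\big[2\varpi(1+\delta^{-1})-i(\delta^{-2}-1)\big]\xi^2\ge1-r(4.83\varpi-i)\xi^2,
\]
because the bracket decreases in $\delta^{-1}\ge\sqrt2$.

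For $(r,i)=(2,1)$ we have $T_1<\sigma_j$ and $\hat y=\sqrt2\,T_1/(\theta\sqrt k)$. Hence $L\le1-(2-\sqrt2)\xi/\theta\le1-0.577\xi$. For $(r,i)=(5,2)$ we have $\hat y\le\sqrt{5/8}\,y$ and $y\ge2\xi/\theta$. Hence $L\le1-0.41\xi$. We choose $\pi$ as follows.
\[
\begin{array}{c|c|c|c|c}
(r,i)&\text{range of }\xi&\pi&J&\text{lower bound for }3\Lambda/(2J)\\\hline
(2,1)&\xi\le0.14&1/2&3/2&1-7.66\xi^2\\
(2,1)&0.14\le\xi\le0.2&2/3&5/3&0.9\,(1-2.83\xi^2)\\
(2,1)&\xi\ge0.2&1&2&0.81\\
(5,2)&\xi\le0.12&3/5&3/2&1-6.1\xi^2\\
(5,2)&\xi\ge0.12&1&5/3&1
\end{array}
\]
In each row the last entry is at least $L^2$. On the bounded ranges this is a convex quadratic inequality in $\xi$ that holds at both endpoints. On the other two it follows from $L\le0.885$ and $L\le1$, respectively. Thus \eqref{need} always holds, and the proof is complete.
\end{proof}

\section{Rank guarantee of RNNM model under the sharp condition}\label{S4}
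We measure the noise and the deviation of $X$ from rank $k$ by the single number
\[
\mathcal E=\big\|\A^*\big(\bm b-\A(X_{[k]})\big)\big\|_{(k)} .
\]

\begin{theorem}\label{main}
Assume \eqref{standing}. Let $X$ be any matrix, let $\bm b=\A(X)+\bm n$, and let $\lambda>0$ satisfy $\lambda\ge200\,\mathcal E/\gamma$. Then every solution $X^\sharp$ of \eqref{rnnm} obeys
\begin{equation}\label{result}
\rank X^\sharp\le\Big(3+\frac{2t}\gamma\Big)k,\qquad\|X^\sharp-X_{[k]}\|_F\le\frac{1000\sqrt k\,\lambda}\gamma .
\end{equation}
\end{theorem}

\begin{theorem}\label{necessity}
Let $0<t\le2$ and $\delta'>\delta^*(t)$. For all sufficiently large $k$ there is $\lambda_*>0$ with the following property. For every $n>4k$ there are a map $\A$ on $\R^{n\times n}$ with $\delta_{\lceil tk\rceil}\le\delta'$ and an orthogonal projector $X$ of rank $k$ such that, for $\bm b=\A(X)$ and every $0<\lambda<\lambda_*$, the solution of \eqref{rnnm} is unique and has rank at least $n-4k$.
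\end{theorem}

\begin{remark}
The error bound in \eqref{result} is of the known order \cite{RYZ}; the rank bound is the new part. For noiseless measurements of a rank-$k$ matrix it holds for all $\lambda>0$. In general, \eqref{upper} and a splitting of $X-X_{[k]}$ into blocks of rank $k$ give
\[
\mathcal E\le\min\Big\{\|\A^*(\bm n)\|,\frac{C_t\|\bm n\|_2}{\sqrt k}\Big\}+C_t\Big(\frac{\|X-X_{[k]}\|_F}{\sqrt k}+\frac{\|X-X_{[k]}\|_*}k\Big),\qquad C_t=2\lceil1/t\rceil .
\]
So the noise models of \cite{CP} and \cite{WZW} are both covered. A lower bound on $\lambda$ is needed even when $\A$ is the identity. Theorem \ref{main} also shows that the rank-restricted problem of \cite{RYZ} has exactly the same solutions as \eqref{rnnm} once the search rank reaches $(3+2t/\gamma)k$. We have not optimized the constants, and where the bound $1.1k$ of \cite{McR} applies it is smaller than ours.
\end{remark}

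\begin{remark}\label{example}
Recovery conditions transfer from vectors to matrices \cite{OMFH}, but bounds on the support do not. For a $1$-sparse vector supported on the first coordinate, $\delta_2<1/\sqrt2$ forces the Gram matrix $G$ to satisfy $G_{1j}^2\le\delta_2^2-(G_{11}-1)^2<G_{11}^2$ for $j\ne1$. The noiseless LASSO solution is then $1$-sparse. For matrices, the rank can exceed even the order of the RIP. Let
\[
M=\operatorname{diag}\big(1,-\tfrac13,-\tfrac13,-\tfrac13\big),\quad\bm e=\tfrac1{\sqrt6}(1,\sqrt5,0,0)^T,\quad Z=I-\tfrac12\bm e\bm e^T,\quad H=M+\tfrac3{10}Z,
\]
and choose $\A$ with $\|\A(V)\|_2^2=\frac{243}{143}\big(\|V\|_F^2-\frac{20}{27}\langle M,V\rangle^2\big)$. This map is injective and has $\delta_2=100/143<1/\sqrt2$. Since $\langle M,H\rangle=27/20$, we have $\A^*\A(H)=\lambda Z$ with $\lambda=729/1430$. Let $X=H\bm e\bm e^TH/(\bm e^TH\bm e)$, which has rank one. Then $X-H$ is positive semidefinite with kernel $\R\bm e$, so $Z\in\partial\|X-H\|_*$. Hence the unique solution for $\bm b=\A(X)$ is $X-H$, of rank three.
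\end{remark}

We prove Theorem \ref{main} in a form that also covers approximate solutions. Put $R=q+3k$, so that $R-1\le(3+2t/\gamma)k$.

\begin{lemma}\label{stationary}
Assume \eqref{standing}. Suppose that $Z\in\partial\|W\|_*$ and $\lambda Z=\A^*\A(X_{[k]}-W)+E$, where $\lambda>0$ and $\|E\|_{(k)}\le\rho\lambda$. Then
\[
\sigma_R(Z)\le1-\rho,\qquad\rank W<R,\qquad\|W-X_{[k]}\|_F\le5\sqrt k\,\lambda/\rho .
\]
\end{lemma}
\begin{proof}
Put $H=X_{[k]}-W$, $h=\|H_{[k]}\|_F$ and $T=\|H-H_{[k]}\|_*$. The case $H=0$ is immediate, so assume $H\ne0$. Mirsky's inequality \cite{Mir} states that $\|X_{[k]}-H\|_*\ge\sum_i|\sigma_i(X_{[k]})-\sigma_i(H)|$. It yields
\[
\langle Z,H\rangle\le\|X_{[k]}\|_*-\|W\|_*\le\sqrt k\,h-T .
\]
Von Neumann's trace inequality yields $|\langle E,H\rangle|\le\rho\lambda(\sqrt k\,h+T)$. Hence
\[
\frac{\|\A(H)\|_2^2}\lambda\le(1+\rho)\sqrt k\,h-(1-\rho)T\le(1-2\rho)\Phi(H)-0.9\rho\,(\sqrt k\,h+T).
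\]
In particular $\Phi(H)>0$, and \eqref{key2} gives $\sigma_{q+2k}(\A^*\A(H))\le(1-2\rho)\lambda$. Since $\sigma_{k+1}(E)\le\rho\lambda$, Weyl's inequality gives $\sigma_R(Z)\le1-\rho$. Thus $\rank W<R$.

Next, \eqref{key1} gives $\Phi(H)^2\le4k\|\A(H)\|_2^2\le4k\lambda\Phi(H)$. Therefore $0.9\rho(\sqrt k\,h+T)\le\Phi(H)\le4k\lambda$. The last claim follows from $\|H\|_F^2\le h^2+hT/\sqrt k\le(h+T/\sqrt k)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Optimality means that $Z=\A^*(\bm b-\A(X^\sharp))/\lambda$ belongs to $\partial\|X^\sharp\|_*$. Apply Lemma \ref{stationary} with $E=\A^*(\bm b-\A(X_{[k]}))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{necessity}]
We add one measurement to the extremal map of \cite{CZ}. Put $\delta=\delta^*(t)$, $\beta=1+\delta$ and $s=\lceil tk\rceil$. Let $p=k$ if $t\le4/3$, and $p=\lceil k\delta/(1-\delta)\rceil$ otherwise. Then $k\le p\le3k$. For $0<\omega<1$, and with diagonal blocks of sizes $k$, $p$ and $n-k-p$, let
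\[
X=I\oplus0\oplus0,\qquad M=I\oplus\Big(-\frac{(1-\omega)k}pI\Big)\oplus0,\qquad K=0\oplus0\oplus I .
\]
Note that $\|M\|_F^2\le2k$. For $\iota>0$ choose $\A$ with
\[
\|\A(V)\|_2^2=\beta\Big(\|V\|_F^2-\frac{\langle M,V\rangle^2}{\|M\|_F^2}\Big)+\iota\,\Big\langle K+\frac\omega3M,V\Big\rangle^2 .
\]
As $k\to\infty$ and $\omega\to0$, the ratio $\|M_{[s]}\|_F^2/\|M\|_F^2$ tends to $t/2$ if $t\le4/3$. Otherwise it tends to $(1+(t-1)a^2)/(1+a)$, where $a=(1-\delta)/\delta$. Both limits equal $2\delta/\beta$. So for $\rank V\le s$ the first term lies between $(1-\delta-o(1))\|V\|_F^2$ and $(1+\delta)\|V\|_F^2$. The second term is at most $\iota(\sqrt s+\sqrt{2k})^2\|V\|_F^2$. Thus $\delta_s\le\delta'$ for large $k$ and small $\omega,\iota$, all independent of $n$.

The map $\A$ is injective, so the solution $X^\sharp$ is unique. The objective is invariant under conjugation by block diagonal orthogonal matrices. Hence $X^\sharp=x_1I\oplus x_2I\oplus x_3I$, and it remains to show that $x_3\ne0$.

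Suppose that $x_3=0$, and put $H=X-X^\sharp$. On matrices supported in the first two blocks, $\|\A(V)\|_2^2\ge2\lambda_*\|V\|_F^2$ for some $\lambda_*>0$ independent of $n$. Comparing the objective at $X^\sharp$ and at $X$ gives $\lambda_*\|H\|_F^2\le\lambda k$. So $x_1>0$ when $\lambda<\lambda_*$. The subgradient $Z=\A^*\A(H)/\lambda$ then has first block $I$, and therefore $\langle Z,M\rangle\ge k-(1-\omega)k=\omega k$. On the other hand, for some real $\zeta$,
\[
Z=\frac\beta\lambda\Big(H-\frac{\langle M,H\rangle}{\|M\|_F^2}M\Big)+\zeta\Big(K+\frac\omega3M\Big).
\]
The third block of $Z$ is $\zeta I$, so $|\zeta|\le1$. Hence $\langle Z,M\rangle=\zeta\omega\|M\|_F^2/3\le2\omega k/3$, a contradiction.
\end{proof}

\section{Performance guarantee of soft thresholding with continuation}\label{S5}
Let $f(W)=\frac12\|\bm b-\A(W)\|_2^2$, and let $\mathcal S_\mu$ replace each singular value $\sigma$ by $(\sigma-\mu)_+$. Fixed point continuation \cite{MGC} starts from $W=0$ and a positive $\lambda_0\ge\|\A^*(\bm b)\|$. In stage $l=0,1,\dots$ it performs $N$ steps
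\begin{equation}\label{fpc}
W\leftarrow\mathcal S_{\tau\lambda_l}\big(W-\tau\nabla f(W)\big),\qquad\lambda_l=\vartheta^l\lambda_0 .
\end{equation}
No rank truncation is imposed.

\begin{theorem}\label{algorithm}
Assume \eqref{standing}, and take $\tau=\gamma/60$, $\vartheta=1-\rho\sqrt\gamma/12$ and $N=\lceil160/(\tau\rho^2)\rceil$. In every stage with $\lambda_l\ge400\,\mathcal E/\gamma$, each iterate $W$ of \eqref{fpc} obeys
\[
\rank W\le\Big(3+\frac{2t}\gamma\Big)k,\qquad\|W-X_{[k]}\|_F\le\frac{1000\sqrt k\,\lambda_0}\gamma\,\vartheta^l .
\]
\end{theorem}

\begin{remark}
The parameters $\tau,\vartheta,N$ depend only on $\gamma$. For noiseless measurements of a rank-$k$ matrix and fixed $\gamma$, accuracy $\epsilon$ is thus reached after $O(\log(\sqrt k\lambda_0/\epsilon))$ partial singular value decompositions of rank $O(k)$. The stagewise plan of the proof is that of Xiao and Zhang \cite{XZ}, which Eghbali and Fazel \cite{EF} extended to the nuclear norm. Those works assume restricted eigenvalue bounds at orders that are large multiples of $k$. Lemma \ref{stationary} replaces that assumption.
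\end{remark}

\begin{proof}[Proof of Theorem \ref{algorithm}]
We have $R\le(4+2t/\gamma)k\le7k/\gamma$. Since $\gamma\le\delta^*(t)\le0.39t$, it follows that $2\lceil8R/s\rceil\le60/\gamma$. By \eqref{upper},
\begin{equation}\label{step}
\|\A(V)\|_2^2\le\|V\|_F^2/\tau\qquad\text{whenever }\rank V\le8R .
\end{equation}
Define the residual
\[
r_\lambda(W)=\min_{Z\in\partial\|W\|_*}\big\|(\nabla f(W)+\lambda Z)_{[4R]}\big\|_F ,
\]
and call $W$ \emph{$\lambda$-good} if $r_\lambda(W)\le\rho\sqrt k\,\lambda/2$. The starting point is $\lambda_0$-good, because $r_{\lambda_0}(0)=0$.

Let $\lambda\ge2\mathcal E/\rho$, let $W$ be $\lambda$-good, and let $Z$ attain the minimum. Then Lemma \ref{stationary} applies with
\[
E=\A^*(\bm b-\A(X_{[k]}))+\nabla f(W)+\lambda Z,
\]
and gives both asserted bounds for $W$. It remains to show that goodness is preserved.

\emph{One step.} Let $W^+=\mathcal S_{\tau\lambda}(W-\tau\nabla f(W))$ and $\Delta=W^+-W$. By Weyl's inequality, $\sigma_{R+k}(\nabla f(W))\le(1-\rho)\lambda+\rho\lambda/2<\lambda$. Hence $\rank W^+\le2R+k$ and $\rank\Delta\le4R$.

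The matrix $Z^+=-(\nabla f(W)+\Delta/\tau)/\lambda$ lies in $\partial\|W^+\|_*$. The inequality $\langle Z^+-Z,\Delta\rangle\ge0$ therefore gives $\|\Delta\|_F\le\tau r_\lambda(W)$. Next, $\nabla f(W^+)+\lambda Z^+=\A^*\A(\Delta)-\Delta/\tau$. Let $\rank V\le4R$. By \eqref{step}, the quadratic form $\|\cdot\|_F^2/\tau-\|\A(\cdot)\|_2^2$ lies between $0$ and $\|\cdot\|_F^2/\tau$ on the span of $\Delta$ and $V$. Thus $|\langle\A^*\A(\Delta)-\Delta/\tau,V\rangle|\le\|\Delta\|_F\|V\|_F/\tau$, and
\begin{equation}\label{mono}
r_\lambda(W^+)\le\|\Delta\|_F/\tau\le r_\lambda(W).
\end{equation}
So $W^+$ is $\lambda$-good.

\emph{One stage.} Let $F=f+\lambda\|\cdot\|_*$. Using $Z^+$ and \eqref{step},
\[
F(W^+)-F(W)\le\langle\nabla f(W)+\lambda Z^+,\Delta\rangle+\tfrac12\|\A(\Delta)\|_2^2\le-\|\Delta\|_F^2/(2\tau).
\]
Let $W_0$ and $W_N$ be the first and last points of the stage. Both have rank below $R$. By convexity and Lemma \ref{stationary},
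\[
F(W_0)-F(W_N)\le r_\lambda(W_0)\,\|W_0-W_N\|_F\le5k\lambda^2 .
\]
With \eqref{mono}, this gives $N\tau\,r_\lambda(W_N)^2/2\le5k\lambda^2$. Hence $r_\lambda(W_N)\le\rho\sqrt k\,\lambda/4$.

\emph{Lowering $\lambda$.} Let $Z$ attain $r_\lambda(W_N)$. Obtain $Z'$ from $Z$ by replacing each singular value $\sigma$ with $\min\{1,\sigma/\vartheta\}$. Then $Z'\in\partial\|W_N\|_*$. Since $\sigma_R(Z)\le1-\rho\le\vartheta$, the matrix $Z-\vartheta Z'$ has rank below $R$ and spectral norm at most $1-\vartheta$. Therefore
\[
r_{\vartheta\lambda}(W_N)\le\frac{\rho\sqrt k\,\lambda}4+(1-\vartheta)\sqrt R\,\lambda\le\Big(\frac14+\frac{\sqrt7}{12}\Big)\rho\sqrt k\,\lambda\le\frac{\rho\sqrt k\,\vartheta\lambda}2 .
\]
So the next stage starts from a good point, and the theorem follows by induction.
\end{proof}

\section{Conclusion and future work}\label{S6}
For every order $2\le tk\le2k$, the condition that is sharp for recovery is also sharp for the RNNM model to return a matrix of rank $O(k)$. Under the same condition, soft thresholding with continuation recovers the matrix at a dimension-free linear rate with low-rank iterates.

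We have not determined the threshold for $t>2$. There our results apply only when $\delta_{tk}<1/\sqrt2$, through the inequality $\delta_{2k}\le\delta_{tk}$. Also open is the exact worst-case rank below the threshold, which by Remark \ref{example} differs from its vector counterpart.

\end{document}
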